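# On closed forms for the Moreau–Yosida regularization of the Ky Fan k-norm related functions under weighted inner products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Frobenius inner product, one singular value decomposition (SVD) and a vector computation give both the proximal mapping of the Ky Fan $k$-norm and the metric projector over its ball. We show that, for $n\times m$ matrices with $3\le n\le m$, this extends to no inner product other than the multiples of the Frobenius one. For any other inner product and any $k$, neither mapping can be computed exactly by finitely many arithmetic operations, comparisons, radicals, and SVDs of auxiliary matrices of arbitrary size, even for almost all inputs. The same holds for the two Moreau–Yosida regularizations themselves. The result extends to every weighted Ky Fan norm with a repeated weight, and in particular to all weighted $k$-norms with $k\le n-2$. It concerns exact formulas only, and the assumption $n\ge3$ cannot be dropped.

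**Key words.** Moreau–Yosida regularization, Ky Fan $k$-norm, metric projector, weighted inner product, Galois group

## 1. Introduction

Fix a finite dimensional real Euclidean space $\mathcal Z$ and a self-adjoint positive definite operator $Q$ on it, and write $\|Y\|_Q^2=\langle Y,QY\rangle$. A closed proper convex function $f$ then has the weighted Moreau–Yosida regularization

$$\chi_f^Q(X)=\min_Y\Big\{f(Y)+\tfrac12\|Y-X\|_Q^2\Big\}.\tag{1}$$

We denote the minimizer by $P_f^Q(X)$, or by $\Pi_C^Q(X)$ if $f$ is the indicator function of a set $C$. It satisfies

$$\nabla\chi_f^Q(X)=Q\big(X-P_f^Q(X)\big).\tag{2}$$

Let $\mathcal Z=\mathbb R^{n\times m}$ with $n\le m$, equipped with the Frobenius inner product. Weights $\omega_1\ge\dots\ge\omega_n\ge0$, not all zero, define the norm $\|Y\|_\omega=\sum_i\omega_i\sigma_i(Y)$. Write $\mathcal B_\omega^r$ for its ball of radius $r>0$ and $\mathcal B_\omega^*$ for the unit ball of its dual norm. The Ky Fan $k$-norm has $k$ weights equal to one and the others equal to zero.

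For $Q=I$, Wu, Ding, Sun, and Toh [15] showed that the proximal mapping of the Ky Fan $k$-norm and the projector over its ball are exactly computable from one SVD. Their vector subproblem has since been solved in linear time on sorted input by Roth and Cui [13], and for general weights in $O(n\log n)$ time by Davis [3]. The last section of [15] proposes weighted norms and weighted inner products for further study. For vectors, problem (1) remains a quadratic program, so its solution is piecewise affine for every $Q$. For matrices, which motivate [15], it is not clear for which $Q$ an exact formula exists at all.

The absence of a known formula for weighted problems has often been noted, for instance by Higham [9] for the semidefinite cone. Rigorous results are of two kinds. The first kind counts critical points. Their number for low rank approximation increases sharply under generic weights [4, 12], and Kozhasov, Muniz, Qi, and Sodomaco [10] proved that the Frobenius inner product minimizes it for rank one matrices. The second kind uses Galois groups. It excludes radicals, as in the work of Bajaj [1], or the solution of equations of bounded degree, as in the work of Bannister et al. [2] and Duff [5]. Duff also asks when the groups of weighted nearest point problems are full symmetric groups.

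Neither a large degree nor a full symmetric group excludes a formula that takes the SVD of a larger auxiliary matrix. Indeed, the eigenvalues of a generic symmetric $d\times d$ matrix already have Galois group $S_d$. Moreover, statements about generic $Q$ leave open the structured weights that one would use in practice. This paper removes both limitations. Assuming that $n\ge3$ and that $\omega_1,\dots,\omega_n$ are not pairwise distinct, we shall

- define closed forms so as to allow radicals and finitely many SVDs of any size;
- prove that the proximal mapping of $\|\cdot\|_\omega$ has a closed form if and only if $Q$ is a multiple of the identity; and
- prove the same for the projector over $\mathcal B_\omega^r$ and for both Moreau–Yosida regularizations.

The obstruction comes from the position of complex conjugation in the Galois group, an idea akin to the classical *casus irreducibilis*. To determine the group, we follow the method of Harris [7], which combines double transitivity with a transposition.

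Section 2 defines closed forms and shows that they pass to faces and normal cones. Section 3 treats two convex sets of $3\times3$ symmetric matrices. Section 4 locates these sets in the Ky Fan balls and proves the main result, Theorem 4.1. Section 5 discusses its limits.

**Notation.** $\mathcal S^3$ is the space of real symmetric $3\times3$ matrices, $\mathcal S^3_0$ is its traceless subspace, and $\mathcal S^3_+$ is its positive semidefinite cone. We set $\Delta=\{Y\in\mathcal S^3_+\mid\operatorname{Tr}Y=1\}$. Inner products are extended bilinearly, without conjugation, to complex arguments. Complex conjugation is denoted by $c$. A matrix is *over* a field if its entries lie in that field.

## 2. Preliminaries

Call a field $K\subset\mathbb R$ *saturated* if it contains

(a) the roots of every nonzero polynomial over $K$ that has only real roots, and

(b) every real number lying in a finite solvable Galois extension of $K$.

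Let $\widehat K$ be the smallest saturated field containing $K$. It is the union of all finite towers built over $K$ by steps (a) and (b). Put $K\langle X\rangle=\widehat{K(X)}$, where $K(X)$ is generated by the entries of $X$.

**Definition 2.1.** A mapping $\Phi$ *has a closed form* if there is a countable field $K\subset\mathbb R$ such that $\Phi(X)$ is over $K\langle X\rangle$ for almost every $X$.

*Remark 2.1.* Consider an algorithm with real constants that halts on almost every input. Suppose that it uses arithmetic, comparisons, real or complex radicals, exact solutions of strictly convex quadratic programs, and SVDs or Hermitian eigenvalue decompositions of any size. Then its output has a closed form. Singular values and eigenvalues are covered by (a), and the corresponding vectors can be chosen by elimination and orthonormalization. We require, as usual, that the output not depend on this choice. No uniform bound on the number of steps is needed.

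Let $K\subset\mathbb R$, and let $L\subset\mathbb C$ be a finite Galois extension of $K$. Call a subgroup $\Gamma$ of $\operatorname{Gal}(L/K)$ *persistent* if $\Gamma=\Gamma_0\langle c\rangle$ for a perfect normal subgroup $\Gamma_0$ of $\Gamma$, and the conjugates of $c$ in $\Gamma$ generate $\Gamma$.

**Lemma 2.1.**

(i) *A persistent subgroup fixes every element of $L\cap\widehat K$.*

(ii) *If $K$ is saturated, then $\operatorname{Gal}(L/K)$ is persistent.*

(iii) *If $\Gamma_0$ is a nonabelian simple normal subgroup of $\operatorname{Gal}(L/K)$ that is not centralized by $c$, then $\Gamma_0\langle c\rangle$ is persistent.*

*Proof.* (i) Let $K=K_0\subset K_1\subset\cdots$ be a tower, and put $G_j=\operatorname{Gal}(L/L\cap K_j)$. Each $G_j$ contains $c$. Suppose that $\Gamma\subset G_j$. In a step (a), $K_{j+1}/K_j$ is Galois, so $G_{j+1}$ is normal in $G_j$. It therefore contains all conjugates of $c$ in $\Gamma$. In a step (b), $G_{j+1}$ contains a normal subgroup of $G_j$ with solvable quotient, and hence contains $\Gamma_0$. In both cases $\Gamma\subset G_{j+1}$.

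(ii) The fixed field of the conjugates of $c$ is a real Galois extension of $K$, so it equals $K$ by (a). Let $\Gamma_0$ be the last term of the derived series. The fixed field of $\Gamma_0\langle c\rangle$ equals $K$ by (b).

(iii) The subgroup generated by the conjugates of $c$ contains the commutator group $[\Gamma_0,c]$. This is a nontrivial normal subgroup of $\Gamma_0$, so it equals $\Gamma_0$. ∎

*Example 2.1.* On $\mathbb R^{3\times3}$ let $\|Y\|_Q^2=\sum_{i,j}j\,Y_{ij}^2$. Let $X$ have first row $(1,\frac12,\frac23)$ and zeros elsewhere. By symmetry, the projection of $X$ onto any Ky Fan unit ball also vanishes outside its first row. That row is $\big(\frac1{\mu-1},\frac1\mu,\frac2{\mu+1}\big)$, where $\mu>2$ makes it a unit vector. Thus

$$\mu^6-8\mu^4+6\mu^3-2\mu^2-1=0.$$

This polynomial has only two real roots. Its irreducible factors are $\mu^3-\mu\pm1$ modulo 3, and $\mu-3$ and $\mu^5+3\mu^4+\mu^3+2\mu^2+4\mu+5$ modulo 7. Its Galois group is therefore doubly transitive of degree six. Such a group has a transitive normal subgroup $PSL_2(5)$ or $A_6$ with trivial centralizer. By Lemma 2.1, $\mu\notin\widehat{\mathbb Q}$.

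To treat every $Q$, we need to know that closed forms survive limits.

**Lemma 2.2.** *Let $K$ be countable and saturated. Let $y:(0,\varepsilon)\to\mathbb R$ be continuous and satisfy a nontrivial polynomial equation over $K(t)$. If $y(t)\in K\langle t\rangle$ for almost every $t$, and $y(t)\to y_0\in\mathbb R$ as $t\downarrow0$, then $y_0\in K$.*

*Proof.* Take the equation squarefree. Its roots are convergent Puiseux series with coefficients algebraic over $K$, and $y$ agrees with one of them near $0$. Applying an automorphism over $K$ to the coefficients permutes these series. Hence the coefficients generate a finite Galois extension $E/K$, and $\operatorname{Gal}(E/K)$ embeds in the Galois group of the equation over $K(t)$.

Choose a small $t_0>0$, transcendental over $K$, with $y(t_0)\in K\langle t_0\rangle$. Evaluation at $t_0$, with positive fractional powers, identifies the splitting fields over $K(t)$ and $K(t_0)$. It turns conjugation of the coefficients into $c$. By Lemma 2.1(ii) and (i), $\operatorname{Gal}(E/K)$ fixes the series $y$. All of its coefficients, including $y_0$, thus lie in $K$. ∎

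**Lemma 2.3.** *Let $C$ be a nonempty closed convex semialgebraic set such that $\Pi=\Pi_C^Q$ has a closed form.*

(i) *For some countable $K$, $\Pi(X)$ is over $K\langle X\rangle$ for every $X$.*

(ii) *If $C$ is the image of $C'$ under an injective affine map, then the projector over $C'$ for the pulled back inner product has a closed form.*

(iii) *$\Pi_F^Q$ has a closed form for every nonempty exposed face $F$ of $C$.*

(iv) *$\Pi_N^{Q^{-1}}$ has a closed form for the normal cone $N$ at any point of $C$.*

*Proof.* Enlarge the field $K$ of Definition 2.1 so that $C$ and $Q$ are defined over it. The algebraicity conditions needed below then hold by the Tarski–Seidenberg theorem.

(i) Fix $X$ and put $K'=K\langle X\rangle$. By Fubini's theorem, there is an $H$ with entries algebraically independent over $K'$ such that $\Pi(X+tH)$ is over $K\langle X+tH\rangle$ for almost every $t$. By Lemma 2.2, $\Pi(X)$ is over $K'\langle H\rangle$. It is also over a finite Galois extension $L$ of $K'$. Restriction identifies $\operatorname{Gal}(L(H)/K'(H))$ with the persistent group $\operatorname{Gal}(L/K')$ and respects $c$. This group therefore fixes $\Pi(X)$, so $\Pi(X)$ is over $K'$.

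(ii) This follows from (i) after adjoining the coefficients of the map to $K$.

(iii) Let $F$ be the set where $\langle G,\cdot\rangle$ attains its maximum $h$ on $C$. The point $\Pi(X+Q^{-1}G/t)$ minimizes $\frac12\|Y-X\|_Q^2+(h-\langle G,Y\rangle)/t$ over $C$. It thus tends to $\Pi_F^Q(X)$ as $t\downarrow0$. Apply (i) and Lemma 2.2.

(iv) Let $T$ be the tangent cone at the given point $Y$. Zarantonello's formula [16] states that $(\Pi(Y+tH)-Y)/t\to\Pi_T^Q(H)$ as $t\downarrow0$. Hence $\Pi_T^Q$ has a closed form. By the Moreau decomposition, $\Pi_N^{Q^{-1}}(QH)=Q(H-\Pi_T^Q(H))$. ∎

## 3. Projections over two basic convex sets

In this section we derive necessary conditions for the projectors over $\mathcal S^3_+$ and $\Delta$ to have closed forms.

### 3.1. Minimizers of rank one

Let $Q$ be a self-adjoint positive *semidefinite* operator on $\mathcal S^3$. Define

$$F_Z(Y)=\tfrac12\langle Y,QY\rangle-\langle Z,Y\rangle,\qquad q(u)=\langle uu^T,Q(uu^T)\rangle .$$

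We call $q$ the *quartic* of $Q$, and consider two cases in parallel.

*Case 1:* $C=\mathcal S^3_+$, and $q$ is positive on $\mathbb R^3\setminus\{0\}$ but is not the square of a quadratic form.

*Case 2:* $C=\Delta$, and $q$ is not divisible by $u^Tu$.

Put $g(u)=\frac14\nabla q(u)=Q(uu^T)u$ and $H(u)=g'(u)$, so that $H(u)u=3g(u)$. Also put

$$p(u,v)=v^Tg(u),\qquad\delta(u,v)=p(u,v)-p(v,u).$$

Then

$$q(u+sa)=q(u)+4s\,p(u,a)+2s^2a^TH(u)a+4s^3p(a,u)+s^4q(a).\tag{3}$$

Let $\mathcal M$ consist of the complex matrices $uu^T$ with $u\ne0$ in Case 1, and with $u^Tu=1$ in Case 2. It is smooth and irreducible. For complex symmetric $Z$, the point $uu^T$ is critical for $F_Z$ on $\mathcal M$ exactly when

$$Zu=g(u)-\lambda u,\tag{4}$$

where $\lambda=0$ in Case 1 and $\lambda$ is free in Case 2. The Hessian is $2(H(u)-Z-\lambda I)$, restricted to $u^\perp$ in Case 2.

The pairs $(Y,Z)$ with $Y$ critical form an affine bundle $\Lambda$ over $\mathcal M$. Thus $\Lambda$ is smooth and irreducible of dimension six. Outside an algebraic hypersurface $\mathcal D$, the map $\pi(Y,Z)=Z$ is a covering, say with $d$ sheets, and all critical points are nondegenerate. We include the singular matrices in $\mathcal D$.

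We shall use the following four observations.

(O1) If $u,v$ are independent, the system $Zu=x$, $Zv=y$ has a symmetric solution if and only if $v^Tx=u^Ty$. The solutions then form an affine line. In particular, critical points $uu^T$ and $vv^T$ of the same $F_Z$, with multipliers $\lambda$ and $\mu$, satisfy

$$\delta(u,v)=(\lambda-\mu)\,u^Tv.\tag{5}$$

(O2) Distinct critical points have independent $u$ and $v$, provided that $Z$ is invertible in Case 1. Indeed, $v=su$ forces $s^2=1$.

(O3) In Case 1, $q$ is squarefree. It is not a square, and it has no linear factor because every complex linear form vanishes somewhere on $\mathbb R^3\setminus\{0\}$. Hence the entries of $g$ have no common factor. It follows that $p(u,v)$ and $p(v,u)$ are irreducible polynomials, and they have different bidegrees. Moreover, $H(u_0)\succ0$ at a minimizer $u_0$ of $q$ on the real unit sphere, since $q(u)\ge q(u_0)\|u\|^4$ with equality at $u_0$.

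(O4) Call a real plane *good* if the restriction of $q$ to its complexification is squarefree in Case 1, or is nonzero on the two lines $u^Tu=0$ in Case 2. A generic plane is good. In Case 1 this follows from (O3). In Case 2, the curve $q=0$ meets the irreducible conic $u^Tu=0$ in finitely many points.

**Lemma 3.1.** *We have $d\ge5$.*

*Proof.* Let $w^\perp$ be a good plane, with $\|w\|=1$. Consider the analogous problem in this plane, with matrix $\bar Z$ and with $\bar g$ in place of $g$. Its critical directions are zeros of the binary quartic

$$\det[\bar g(u),\bar Zu]\ \text{ in Case 1},\qquad\det[\bar g(u)-(u^Tu)\bar Zu,\,u]\ \text{ in Case 2}.$$

As $\bar Z$ varies, these quartics have no common zero $u\neq0$. In Case 1 this is because $\bar g(u)\ne0$. In Case 2 a common zero would satisfy $u^Tu=0$, and at such a point the determinant is a nonzero multiple of $q(u)\ne0$. By Bertini's theorem, a generic $\bar Z$ gives four distinct zeros. After scaling they give four critical points, which are nondegenerate by Sard's theorem.

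Now let $Z=\bar Z+sww^T$. Divide the $w$-component of (4) by $s$. At $1/s=0$ it becomes $w^Tu=0$. By the implicit function theorem, $F_Z$ has four nondegenerate critical points that tend to the planar ones as $s\to\infty$.

It remains to find a fifth. In Case 2, $F_Z/s$ tends to $-\langle ww^T,\cdot\rangle$, which has the nondegenerate critical point $ww^T$.

In Case 1, choose a real $u_0$ with $H(u_0)\succ0$, and take $w$ parallel to $g_0=g(u_0)$. Since $g$ is open near $u_0$, we can arrange that $w^\perp$ is good. For the matrix $g_0g_0^T/q(u_0)$, the vector $u_0$ solves (4). As $H(u_0)^{-1}g_0=u_0/3$, we have

$$\det\big(H(u_0)-g_0g_0^T/q(u_0)\big)=\tfrac23\det H(u_0)\ne0.$$

The identity $F_{sZ}(sY)=s^2F_Z(Y)$ now yields a nondegenerate critical point of size proportional to $s$.

These five points persist under perturbation of $Z$, so $d\ge5$. ∎

Call $(u,a)$ *admissible* if $\delta(u,a)\ne0$ and, in addition, $p(u,a)=0$ in Case 1, or $u,a$ are orthonormal in Case 2. The two vectors are then independent.

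Real admissible pairs exist. In Case 1, the real points of the irreducible hypersurface $p(u,a)=0$ with $H(u)\succ0$ are smooth points, and hence are Zariski dense in it. By (O3), $p(a,u)\ne0$ at one of them. In Case 2, for orthonormal $u,a$, let $h(\theta)=q(u\cos\theta+a\sin\theta)$. By (3),

$$h'''(0)+4h'(0)=-24\,\delta(u,a).\tag{6}$$

On a good plane, the coefficient of $e^{4i\theta}$ in $h$ is nonzero. Hence $h'''+4h'\not\equiv0$, and some rotation of $(u,a)$ is admissible.

**Lemma 3.2.** *The monodromy group of $\pi$ is doubly transitive.*

*Proof.* The triples $(uu^T,vv^T,Z)$ with $Z\notin\mathcal D$ and two distinct critical points form a covering space of dimension six. We must show that it is connected. It suffices to show that it is irreducible apart from a set of dimension at most five. We use (O1) and (O2).

*Case 1.* Take independent $u,v$ with $p(u,v)p(v,u)\ne0$, and put $\kappa=p(u,v)/p(v,u)$. Let $Z$ range over the affine line $Zu=g(u)$, $Zv=\kappa g(v)$. The resulting triples $(uu^T,\kappa vv^T,Z)$ form an irreducible set. By (5), all other triples satisfy $p(u,v)=p(v,u)=0$. By (O3), they form a set of dimension at most $4+1$.

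*Case 2.* If $u^Tv\ne0$, then $(u,v,\lambda)$ determines $\mu$ by (5), and $Z$ ranges over an affine line. These triples form an irreducible set. If $u^Tv=0$, then $\delta(u,v)=0$. The orthonormal pairs form the irreducible threefold $SO(3,\mathbb C)$, on which $\delta\not\equiv0$. Counting $\lambda$, $\mu$, and the line gives dimension at most $2+3$. ∎

Fix a real admissible pair $(u,a)$, with $H(u)\succ0$ in Case 1. Let $w$ be a unit normal to its span. By (O1), the real solutions of

$$Zu=g(u),\qquad Za=H(u)a-2p(u,a)\,u$$

form a line $Z_\tau=Z_0+\tau ww^T$. The point $uu^T$ is critical for each $Z_\tau$, with $\lambda=0$, and $a$ lies in the kernel of the Hessian.

For all but one $\tau$, this kernel is spanned by $a$. To see this, restrict $H(u)-Z_\tau$ to $\operatorname{span}(u,w)$ in Case 1, where its $(u,u)$ entry is $2q(u)\neq0$, or to $\operatorname{span}(w)$ in Case 2. The determinant is a nonconstant affine function of $\tau$. We exclude the exceptional value from now on.

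By (3) and (6), the third derivative of $F_{Z_\tau}$ along the kernel is $-12\delta(u,a)\ne0$. Hence $(uu^T,Z_\tau)$ is a fold of $\pi$. That is, in real analytic local coordinates,

$$\pi(x_1,x_2,\dots,x_6)=(x_1^2,x_2,\dots,x_6).\tag{7}$$

**Lemma 3.3.** *The monodromy group of $\pi$ contains a transposition.*

*Proof.* Choose $\tau$ so that, in Case 1, $Z_\tau$ is invertible. This is possible because $Z_\tau$ has the Gram matrix $\operatorname{Diag}(q(u),a^TH(u)a)\succ0$ on $u,a$. Let $\Sigma\subset\mathcal D$ be the local image of $\{x_1=0\}$ in (7). At each point of $\Sigma$, the fold point and its kernel give a complex admissible pair, which we again call $(u,a)$. In Case 1 this uses $0=u^T(H(u)-Z)a=2p(u,a)$. Differentiating (4) and multiplying by $a^T$ shows that the normal to $\Sigma$ is

$$N=ua^T+au^T,\qquad\operatorname{rank}N=2.$$

Move to a point of $\Sigma$ near which $\mathcal D=\Sigma$, and take holomorphic coordinates $(t,y)$ with $\Sigma=\{t=0\}$. A loop around $t=0$ exchanges the two sheets of the fold. We show that it fixes all other sheets.

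Let $Y(Z)$ be any sheet, and put $\varphi(Z)=-F_Z(Y(Z))$. Then $\nabla\varphi=Y$. Being algebraic, $\varphi$ has a Puiseux expansion $\sum_\nu h_\nu(y)t^\nu$, possibly with finitely many negative exponents. Fix $y$ at which no nonzero $h_\nu$ vanishes, and let $t\to0$.

Suppose that the least nonzero exponent $\nu$ were smaller than $1$. Then $t^{1-\nu}Y$ would tend to a nonzero multiple of $N$, which is impossible because $Y$ has rank one. So all nonzero exponents are at least $1$, and $Y$ has a limit. This limit is nonzero. In Case 2 its trace is one, and in Case 1 the equation $v=Z^{-1}g(v)$ has no small nonzero solution. The limit is thus a critical point $vv^T\in\mathcal M$.

Suppose that the loop takes $Y$ to a different sheet $\tilde Y$. Then $\varphi-\tilde\varphi$ has a leading exponent $\nu>1$. Both sheets tend to $vv^T$, and $t^{1-\nu}(Y-\tilde Y)$ tends to a nonzero multiple of $N$. Since $\mathcal M$ is smooth, $N$ is tangent to it at $vv^T$. Therefore $ua^T+au^T=vb^T+bv^T$ for some $b$. By unique factorization of the associated quadratic form, $v$ is parallel to $a$ or to $u$.

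If $v$ is parallel to $a$, then (5) gives $\delta(u,v)=0$, which contradicts admissibility. Hence $vv^T=uu^T$ by (O2), and $Y$ is one of the two sheets of the fold. ∎

**Lemma 3.4.** *There is a nonempty open set of $Z\in\mathcal S^3$ for which $F_Z$ has both a nonreal critical point on $\mathcal M$ and a minimizer of rank one over $C$. In Case 1, we may require $\operatorname{Tr}Z<0$.*

*Proof.* By (7), every neighborhood of $Z_\tau$ contains an open set of real matrices with nonreal critical points. In Case 1 the same holds for $-Z_\tau$, since $\Lambda=-\Lambda$.

*Case 1.* Since $Z_\tau$ is positive definite on $\operatorname{span}(u,a)$, there is a $\tau_0$ for which $Z_{\tau_0}\succeq0$ has rank two. Take $\tau$ slightly below $\tau_0$, and take $Z$ near $-Z_\tau$. Then $\operatorname{Tr}Z<0$, and $\lambda_{\max}(Z)$ is small and positive. A minimizer $v$ of the coercive function $\frac12q(v)-v^TZv$ on $\mathbb R^3$ is nonzero and satisfies $g(v)=Zv$. It is small because $q(v)\le\lambda_{\max}(Z)\|v\|^2$.

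Thus $Q(vv^T)-Z$ is close to $Z_{\tau_0}$ and has two positive eigenvalues. It annihilates $v$, so it is positive semidefinite. These are the optimality conditions for $vv^T$ over $\mathcal S^3_+$.

*Case 2.* Take $\tau$ large and $Z$ near $Z_\tau$. For every $Y\in\Delta$, the least eigenvalue of $QY-Z$ is then simple. A minimizer $Y$ of $F_Z$ also minimizes $\langle QY-Z,\cdot\rangle$ over $\Delta$, so it has rank one. ∎

**Proposition 3.1.** *In either case, for every countable field $K\subset\mathbb R$ there are $Z\in\mathcal S^3$ and a rank one minimizer of $F_Z$ over $C$ that is not over $K\langle Z\rangle$. In Case 1, we may require $\operatorname{Tr}Z<0$.*

*Proof.* We may assume that $K$ contains the coefficients of $Q$. By Lemmas 3.1–3.3, the monodromy group is $S_d$ with $d\ge5$. It equals the Galois group of the generic fiber over the complex function field [7].

In the open set of Lemma 3.4, choose $Z$ whose six entries are algebraically independent over $K$. The Galois group of its critical points over $K(Z)$ contains the monodromy group, so it is $S_d$. Some critical point is nonreal, so $c\ne1$. By Lemma 2.1(iii), $A_d\langle c\rangle$ is persistent. This group fixes no critical point, so none of them is over $K\langle Z\rangle$. The rank one minimizer is one of these points. ∎

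### 3.2. Projection over $\mathcal S^3_+$

We need two elementary facts. First, the quadratic forms on $\mathcal S^3$ that vanish on all $uu^T$ are the combinations of the $2\times2$ minors. These are the forms $\langle B,\operatorname{adj}Y\rangle$ with $B\in\mathcal S^3$. Second,

$$\alpha u_1^4+2\beta u_1^2u_2^2+\gamma u_2^4\ \text{ is the square of a positive definite form only if }\ \beta=\sqrt{\alpha\gamma}.\tag{8}$$

**Proposition 3.2.** *Let $Q$ be positive definite on $\mathcal S^3$, and suppose that $\Pi^Q_{\mathcal S^3_+}$ has a closed form. Then $\sqrt q$ is a quadratic form. If moreover $q$ is constant on the unit sphere, then $\|\cdot\|_Q$ is a multiple of the Frobenius norm on $\mathcal S^3_0$.*

*Proof.* The unique minimizer of $F_Z$ over $\mathcal S^3_+$ is the projection of $Q^{-1}Z$. The first claim thus follows from Lemma 2.3(i) and Proposition 3.1. By Lemma 2.3(iv) at the origin, it holds also for the quartic $q^*$ of $Q^{-1}$.

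Now normalize $q=(u^Tu)^2$. Then $\|Y\|_Q^2=\|Y\|^2+2\langle B,\operatorname{adj}Y\rangle$. After an orthogonal change of basis, $B=\operatorname{Diag}(b_1,b_2,b_3)$. Hence

$$\|Y\|_Q^2=\sum_{i,j}G_{ij}Y_{ii}Y_{jj}+2\sum_{i<j}(1-G_{ij})Y_{ij}^2,\qquad G=\begin{pmatrix}1&b_3&b_2\\b_3&1&b_1\\b_2&b_1&1\end{pmatrix}\succ0.$$

Put $s_i=\sqrt{1-b_i^2}$ and $\kappa=b_3-b_1b_2$, so that $\det G=s_1^2s_2^2-\kappa^2>0$. Inverting $Q$ gives

$$q^*(u_1,u_2,0)=\frac{s_1^2u_1^4-2\kappa u_1^2u_2^2+s_2^2u_2^4}{\det G}+\frac{2u_1^2u_2^2}{1-b_3}.$$

By (8), $\det G=(1-b_3)(s_1s_2+\kappa)$. Hence $s_1s_2-\kappa=1-b_3$, that is, $s_1s_2+b_1b_2=1$. The unit vectors $(s_1,b_1)$ and $(s_2,b_2)$ therefore coincide. By symmetry, $B=b_1I$. Finally, $2\operatorname{Tr}\operatorname{adj}Y=-\|Y\|^2$ on $\mathcal S^3_0$. ∎

### 3.3. Projection over $\Delta$

We regard $\Delta$ as a subset of the affine space $I/3+\mathcal S^3_0$.

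**Proposition 3.3.** *Let $Q$ be positive definite on $\mathcal S^3_0$. If $\Pi_\Delta^Q$ has a closed form, then $Q$ is a multiple of the identity.*

*Proof.* Extend $Q$ and $R=Q^{-1}$ to $\mathcal S^3$ by $QI=RI=0$, and let $q$ and $q^*$ be their quartics. Take $K$ as in Lemma 2.3(i), containing the coefficients of $Q$. The unique minimizer of $F_Z$ over $\Delta$ is $\Pi_\Delta^Q(I/3+RZ)$. By Case 2 of Proposition 3.1, $u^Tu$ divides $q$.

Next we show that $q^*$ is a square. Otherwise Case 1 applies to $R$. After rescaling, it gives $Z$ with $\operatorname{Tr}Z=-1$ and a rank one matrix $N\succeq0$, not over $K\langle Z\rangle$, such that

$$Y:=RN-Z\succeq0,\qquad\langle Y,N\rangle=0.$$

Then $Y\in\Delta$ and $Q(Y+Z)=N-\frac13(\operatorname{Tr}N)I$. These relations say that $Y=\Pi_\Delta^Q(-Z)$, so $Y$ is over $K\langle Z\rangle$. Hence so is $N=Q(Y+Z)-\lambda_{\min}(Q(Y+Z))I$, a contradiction.

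A quadratic form invariant under $Y\mapsto Y+I$ is determined by its quartic. Indeed, $\operatorname{adj}(Y+I)-\operatorname{adj}Y=(\operatorname{Tr}Y+1)I-Y$, so $\langle B,\operatorname{adj}Y\rangle$ is invariant only for $B=0$. For $A\in\mathcal S^3$, the invariant extension of the form $\operatorname{Tr}(AY^2)$ on $\mathcal S^3_0$ has the quartic

$$(u^Tu)\;u^T\big(\tfrac13A+\tfrac19(\operatorname{Tr}A)I\big)u.$$

Every real quartic divisible by $u^Tu$ arises in this way. Therefore $\|Y\|_Q^2=\operatorname{Tr}(AY^2)$ on $\mathcal S^3_0$, and we may take $A=\operatorname{Diag}(a_1,a_2,a_3)$.

By positive definiteness, $s=a_1+a_2$ and $e=a_1a_2+a_3s$ are positive. Maximizing $2u^TYu-\operatorname{Tr}(AY^2)$ over $\mathcal S^3_0$ gives

$$q^*(u_1,u_2,0)=\frac{(a_2+a_3)u_1^4-2a_3u_1^2u_2^2+(a_1+a_3)u_2^4}{e}+\frac{4u_1^2u_2^2}{s}.$$

By (8), $(2e/s-a_3)^2=e+a_3^2$. This simplifies to $4a_1a_2=s^2$, so $a_1=a_2$. By symmetry, $A$ is a multiple of $I$. ∎

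## 4. The Ky Fan k-norm related functions

Throughout this section, $3\le n\le m$. A *frame* consists of orthonormal vectors $u_1,\dots,u_n\in\mathbb R^n$ and orthonormal vectors $v_1,\dots,v_n\in\mathbb R^m$. Put $U=[u_1\ u_2\ u_3]$ and $V=[v_1\ v_2\ v_3]$.

**Lemma 4.1.** *Suppose that, for every frame, $\|\cdot\|_Q$ is a multiple of the Frobenius norm on $U\mathcal S^3_0V^T$. Then $Q$ is a multiple of the identity.*

*Proof.* Let $G_i=u_iv_i^T$. Then $\|G_1-G_3\|_Q=\|G_1-G_2\|_Q$. Replacing $v_3$ by $-v_3$ gives $\|G_1+G_3\|_Q=\|G_1-G_2\|_Q$. Hence $\langle G_1,QG_3\rangle=0$, and likewise for the other pairs. It follows that $\|G_2\|_Q=\|G_3\|_Q$.

Thus two unit rank one matrices with orthogonal column spaces and orthogonal row spaces are $Q$-orthogonal and have equal $Q$-norms. Since $n\ge3$, any two unit rank one matrices are related in this way to a common third. So all of them have the same $Q$-norm. Expanding an arbitrary matrix by its SVD completes the proof. ∎

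Suppose now that $\omega$ has a repeated weight but is not constant. Then some three consecutive weights take exactly two values. List the weights as $\omega'=(a,b,b,\omega_4',\dots,\omega_n')$, with these three first, so that $a\ne b$. For each frame, define a linear map on $\mathcal S^3$ by

$$\mathcal L(M)=(\operatorname{Tr}M)\Big(b\,UV^T+\sum_{i\ge4}\omega_i'u_iv_i^T\Big)+(a-b)\,UMV^T.\tag{9}$$

**Lemma 4.2.** *The map $\mathcal L$ is injective, $\mathcal L(\Delta)$ is an exposed face of $\mathcal B_\omega^*$, and $\mathcal L(\mathcal S^3_+)$ is a normal cone of $\mathcal B_\omega^r$.*

*Proof.* Let $Y_0=\sum_is_iu_iv_i^T$. Here the $s_i$ are positive, distinct except that $s_1=s_2=s_3$, and ordered according to the original positions of the weights $\omega_i'$. Scale them so that $\|Y_0\|_\omega=r$.

By [11, 14], the subgradients of $\|\cdot\|_\omega$ at $Y_0$ are obtained by taking any SVD of $Y_0$ and replacing its singular values by a subgradient of the vector norm at those values. Such a vector subgradient has the entries $\omega_i'$ for $i\ge4$. Its other three entries range over the convex hull of the permutations of $(a,b,b)$. Hence $\partial\|Y_0\|_\omega=\mathcal L(\Delta)$. This set is the face of $\mathcal B_\omega^*$ exposed by $Y_0$, and it generates the normal cone of $\mathcal B_\omega^r$ at $Y_0$.

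Finally, $\langle Y_0,\mathcal L(M)\rangle=r\operatorname{Tr}M$, and $\mathcal L$ is injective on $\mathcal S^3_0$. So $\mathcal L$ is injective. ∎

### 4.1. The proximal mapping of the norm function

For $f=\|\cdot\|_\omega$, the Moreau decomposition reads

$$Q\big(X-P_f^Q(X)\big)=\Pi^{Q^{-1}}_{\mathcal B_\omega^*}(QX).\tag{10}$$

It therefore suffices to study the dual ball.

**Proposition 4.1.** *Let $\omega$ be nonconstant with a repeated weight. If $\Pi^Q_{\mathcal B_\omega^*}$ has a closed form, then $Q$ is a multiple of the identity.*

*Proof.* Fix a frame. By Lemmas 4.2 and 2.3, the projector over $\Delta$ has a closed form for the norm $M\mapsto\|UMV^T\|_Q$ on $\mathcal S^3_0$. Apply Proposition 3.3 and then Lemma 4.1. ∎

### 4.2. Projection over the norm ball

Here a single normal cone does not suffice, and we must compare different frames.

**Proposition 4.2.** *Let $\omega$ be nonconstant with a repeated weight. If $\Pi^Q_{\mathcal B_\omega^r}$ has a closed form, then $Q$ is a multiple of the identity.*

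*Proof.* Write $[X,Y]=\langle X,Q^{-1}Y\rangle$. By Lemmas 4.2 and 2.3, Proposition 3.2 applies to the norm $\|\mathcal L(\cdot)\|_{Q^{-1}}$ on $\mathcal S^3$. Thus, for every frame,

$$w\mapsto\|\mathcal L(ww^T)\|_{Q^{-1}}\ \text{ is a quadratic form on }\mathbb R^3.\tag{11}$$

We shall show that this form is constant on the unit sphere.

Put $x=u_1+iu_2$ and $y=v_1+iv_2$, and define

$$A=xy^T,\quad B=x\bar y^T,\quad E=\sum_{j\ge3}\omega_j'u_jv_j^T,\quad\rho=\tfrac{a-b}2\ne0,\quad\tau=\tfrac{a+b}2>0.$$

For complex numbers $s,t$ of modulus one, let

$$\psi(s,t)=\|E+\rho\operatorname{Re}(sA)+\tau\operatorname{Re}(tB)\|_{Q^{-1}}>0.$$

For $w=(\cos\theta,\sin\theta,0)$, the value of (11) is $\psi(e^{-2i\theta},1)$. Replacing $y$ by $\bar ty$ gives another frame, in which $B$ becomes $tB$ and $A$ becomes $\bar tA$. Hence (11) implies that

$$\psi(s,t)=h(t)+\operatorname{Re}(\gamma(t)s)$$

for continuous functions $h>0$ and $\gamma$. Comparing the coefficients of $s^2$ and $s$ in $\psi^2$, we obtain

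$$\gamma(t)^2=\rho^2[A,A],\qquad h(t)\gamma(t)=\rho\,[E+\tau\operatorname{Re}(tB),A].\tag{12}$$

Suppose that $[A,A]\ne0$ for some frame. For such a frame, $\gamma$ is a nonzero constant, and (12) gives $h(t)=h_0+\operatorname{Re}(\eta t)$. Here $h_0>0$ is the mean of $\psi$. Comparing the coefficients of $s$, $t$, $t^2$, and $st$ in $\psi^2$ gives

$$h_0\gamma=\rho[E,A],\quad h_0\eta=\tau[E,B],\quad\eta^2=\tau^2[B,B],\quad\gamma\eta=\rho\tau[A,B].$$

With $W=\frac12(A+B)=xv_1^T$, these identities and (12) yield

$$[E,W]^2=h_0^2\,[W,W].\tag{13}$$

The number $[A,A]$ is an analytic function of the two orthonormal pairs $(u_1,u_2)$ and $(v_1,v_2)$. These range over a connected manifold because $n,m\ge3$. Thus $[A,A]\neq0$ for a dense set of frames, and (13) holds for all frames by continuity.

Since $[xy^T,xy^T]\ne0$, the quadratic form $v\mapsto[xv^T,xv^T]$ does not vanish on all of $\mathbb R^m$. So we can choose a frame with $[W,W]=\zeta^2\ne0$. Keep the $u_j$ and $v_1$ fixed, and rotate $v_2,\dots,v_n$ by the connected group $SO(v_1^\perp)$. By (13), $[E,W]/\zeta=\pm h_0$ is a continuous, real, nowhere vanishing function on this group. But $E$ has Haar mean zero because $m-1\ge2$. This is a contradiction.

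Hence $[A,A]=0$ and $\gamma=0$ for every frame. The form (11) is therefore constant on the unit circle $w_3=0$. Replacing $(U,V)$ by $(UO,VO)$ with $O$ orthogonal shows that it is constant on every great circle, and so on the sphere. By the second part of Proposition 3.2 and (9), $\|\cdot\|_{Q^{-1}}$ is a multiple of the Frobenius norm on every $U\mathcal S^3_0V^T$. Lemma 4.1 applies to $Q^{-1}$. ∎

### 4.3. The characterization

**Theorem 4.1.** *Let $3\le n\le m$ and $r>0$. Let $\omega_1\ge\dots\ge\omega_n\ge0$ be not all zero and not pairwise distinct. Let $f$ be either $\|\cdot\|_\omega$ or the indicator function of $\mathcal B_\omega^r$. For a self-adjoint positive definite operator $Q$ on $\mathbb R^{n\times m}$, the following are equivalent:*

(i) *$\chi_f^Q$ has a closed form;*

(ii) *$P_f^Q$ has a closed form;*

(iii) *$Q$ is a multiple of the identity.*

*In particular, this holds for the Ky Fan $k$-norm for every $1\le k\le n$, and for every weighted Ky Fan $k$-norm with $k\le n-2$.*

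*Proof.* (iii) ⇒ (i). By von Neumann's trace inequality, one SVD reduces (1) to a strictly convex quadratic program in the singular values, as in [15]. Its solution is over the field generated by its data.

(i) ⇒ (ii). Enlarge $K$ so that the semialgebraic function $\chi=\chi_f^Q$ is defined over it. Then $T(X,\chi(X))=0$ for a nonzero squarefree polynomial $T(X,z)$ over $K$. Almost every $X$ has entries algebraically independent over $K$. At such an $X$ we have $\partial_zT(X,\chi(X))\ne0$, so $\nabla\chi(X)$ is over $K(X,\chi(X))$. Now use (2).

(ii) ⇒ (iii). For nonconstant $\omega$, use (10) and Proposition 4.1 for the norm, and Proposition 4.2 for the ball. For constant $\omega$, put $\tilde\omega=(1,0,\dots,0)$, which is nonconstant and has a repeated weight. Up to scaling, $\mathcal B_\omega^r$ is $\mathcal B_{\tilde\omega}^*$ and $\mathcal B_\omega^*$ is $\mathcal B_{\tilde\omega}^1$. The same two propositions therefore apply with their roles exchanged. ∎

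## 5. Conclusions

For matrices with at least three rows and columns, the exact computability established in [15] characterizes the Frobenius inner product up to scale. An arbitrarily small nonscalar change of $Q$ destroys it, and no finite number of SVDs of any size restores it. We close with the limits of this result.

(i) The assumption $n\ge3$ cannot be dropped. If $n=1$ and $Q$ has two distinct eigenvalues, the projection requires only a quartic equation. If $n=m=2$, take $\|Y\|_Q^2=\|Y\|^2+\det Y$. This norm is invariant under rotations on both sides, so a signed SVD makes $X$ diagonal. Invariance under conjugation by $\operatorname{Diag}(1,-1)$ then makes the solution diagonal, and a quadratic program remains. We have not classified the case $n=2$.

(ii) Weighted norms whose $n$ weights are pairwise distinct are not covered, because Lemma 4.2 needs a repeated weight. We leave this case open.

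(iii) Theorem 4.1 does not restrict iterative approximation. It also does not apply if exact *nonsymmetric* eigenvalue problems are allowed, since companion matrices then solve every polynomial equation.

## References

[1] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[2] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, arXiv:1408.1422, 2014.

[3] D. Davis, *An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball*, arXiv:1505.00870, 2015.

[4] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math., 16 (2016), pp. 99–149.

[5] T. Duff, *A Galois-theoretic complexity measure for solving systems of algebraic equations*, arXiv:2503.17884, 2025.

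[6] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973. (For the normal form (7).)

[7] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46 (1979), pp. 685–724.

[8] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992. (For Bertini's theorem and the dimension counts in section 3.1.)

[9] N. J. Higham, *Computing the nearest correlation matrix—a problem from finance*, IMA J. Numer. Anal., 22 (2002), pp. 329–343.

[10] K. Kozhasov, A. Muniz, Y. Qi, and L. Sodomaco, *On the minimal algebraic complexity of the rank-one approximation problem for general inner products*, arXiv:2309.15105, 2023.

[11] A. S. Lewis, *The convex analysis of unitarily invariant matrix functions*, J. Convex Anal., 2 (1995), pp. 173–183.

[12] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels, *Exact solutions in structured low-rank approximation*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1521–1542.

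[13] J. Roth and Y. Cui, *On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set*, arXiv:2310.07224, 2023.

[14] G. A. Watson, *Characterization of the subdifferential of some matrix norms*, Linear Algebra Appl., 170 (1992), pp. 33–45.

[15] B. Wu, C. Ding, D. F. Sun, and K.-C. Toh, *On the Moreau–Yosida regularization of the vector $k$-norm related functions*, SIAM J. Optim., 24 (2014), pp. 766–794.

[16] E. H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971, pp. 237–424.
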